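\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pnorm}[2]{\lVert#1\rVert_{#2,\mathrm{P}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
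\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}

\title{Query-Optimal Learning of Nearly Pauli Sparse Unitaries\\ in Diamond Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of learning nearly $(s,\epsilon)$-sparse unitaries, whose Pauli coefficients have $\ell_1$-mass at most $\epsilon$ outside an unknown set of size $s$. To reach error $O(\epsilon)$ in diamond distance, $\Theta(s^{3/2}/\epsilon)$ queries are necessary and sufficient, in the worst case over the number of qubits. The algorithm uses only forward queries, while the lower bound also allows inverse and controlled queries. The previous upper bounds were $\tilde O(s^6/\epsilon^4)$ (Honjani and Heidari) and, for exactly sparse unitaries, $O(s^2/\epsilon^2)$ (Grewal and Liang). The previous lower bound was $\Omega(s/\epsilon)$. With a factor $\mathrm{polylog}(s)$ more queries, our algorithm runs in polynomial time and outputs a circuit with error $O(\epsilon)$.

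The main tool recovers the large Pauli coefficients of an operator of small trace norm from far fewer Bell samples than are needed to observe them all. It also shows that unitaries of Pauli $\ell_1$-norm at most $L_1$ are learnable in restricted diamond distance with $O(L_1^2/\epsilon^3)$ queries, improving on $\tilde O(L_1^8/\epsilon^{16})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

To characterize a quantum device, one must reconstruct an unknown operation from experiments that apply it. For a general $n$-qubit unitary, reaching diamond distance $\epsilon$ costs $\Theta(4^n/\epsilon)$ applications \cite{HKOT}. Efficient learning therefore depends on structure, and a basic form of structure is a short expansion in the Pauli basis.

Write $U=\sum_P U(P)\,P$, where $P$ runs over the Pauli strings. Honjani and Heidari \cite{HH} call $U$ \emph{nearly $(s,\epsilon)$-sparse} if $\sum_{P\notin S}|U(P)|\le\epsilon$ for some set $S$ of at most $s$ strings. Their main theorem learns such a unitary to diamond distance $O(\epsilon)$ with $\tilde O(s^6/\epsilon^4)$ queries. It also produces, in polynomial time, a circuit with the larger error $O(\sqrt{s\epsilon})$. For exactly $s$-sparse unitaries, Grewal and Liang \cite{GL} use $O(s^2/\epsilon^2)$ queries. Both papers give the lower bound $\Omega(s/\epsilon)$. This leaves a question about each parameter: \textit{can forward queries achieve the Heisenberg scaling $1/\epsilon$, and what is the correct exponent of $s$?}

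We show that they can, and that the exponent is $3/2$.

\subsection{Summary of the main results}

The first result concerns the normalized Frobenius norm $\norm{\cdot}_2$, which is the $\ell_2$-norm of the Pauli coefficients. It is proved as Theorem~\ref{th:l2}.

\begin{result}\label{res:l2}
Suppose that a unitary $U$ is within $\eta$ of an $s$-sparse operator in $\norm{\cdot}_2$. Then $O(s/\eta)$ forward queries suffice to find an $s$-sparse operator within $2\eta$ of $U$, up to a global phase.
\end{result}

Heisenberg scaling is usually obtained by taking a rough estimate $B$ and magnifying its error with powers of $W=B^\dagger U$ \cite{HKOT}. Two obstacles arise here. Powers of $W$ are not sparse. Also, $W$ is close to the identity only on average, so some of its eigenphases wrap around the circle long before the desired power $K\approx1/\eta$. We account for the resulting distortion exactly, through the identity
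\begin{equation}\label{eq:telescope}
W-I=\frac{W^K-I}{K}-\sum_{k=1,2,4,\dots,K/2}\frac{(W^k-I)^2}{2k}.
\end{equation}
The correction terms need not be small in Frobenius norm compared with $W-I$. Being squares, however, they are small in trace norm. We prove that the large Pauli coefficients of such an operator can be inferred after only a small fraction of them has appeared in Bell samples (Theorem~\ref{th:thin}). As a result, all the corrections together cost no more than the main term, up to a constant.

The second result, proved as Theorem~\ref{th:main}, is the improvement of the main theorem of \cite{HH}.

\begin{result}
Nearly $(s,\epsilon)$-sparse unitaries are learnable to diamond distance $O(\epsilon)$ with $O(s^{3/2}/\epsilon)$ forward queries. With $O(s^{3/2}\log^{O(1)}(2s)/\epsilon)$ queries, a circuit with error $O(\epsilon)$ can be found in time $\poly(n,s,1/\epsilon)$.
\end{result}

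The third result, proved as Theorem~\ref{th:lower} and Corollary~\ref{cor:tight}, shows that the first of these bounds is optimal.

\begin{result}
For $s\ge2$, $n\ge40s$ and $\epsilon$ below a constant, learning nearly $(s,\epsilon)$-sparse unitaries to diamond distance $O(\epsilon)$ requires $\Omega(s^{3/2}/\epsilon)$ queries, even with inverse and controlled access.
\end{result}

Result~\ref{res:l2} also improves the bound of \cite{HH} for unitaries of bounded Pauli $\ell_1$-norm. Table~\ref{tab} collects the comparisons. The constants and logarithmic powers in our upper bounds are large, and we have not tried to optimize them.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\textbf{Work}&\textbf{Class of unitaries}&\textbf{Upper bound}&\textbf{Lower bound}\\\hline
\cite{HH}&nearly $(s,\epsilon)$-sparse&$\tilde O(s^6/\epsilon^4)$&$\Omega(s/\epsilon)$\\
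Theorems~\ref{th:main} and \ref{th:lower}&nearly $(s,\epsilon)$-sparse&$O(s^{3/2}/\epsilon)$&$\Omega(s^{3/2}/\epsilon)$\\\hline
\cite{GL}&exactly $s$-sparse&$O(s^2/\epsilon^2)$&$\Omega(s/\epsilon)$\\
Corollary~\ref{cor:exact}&exactly $s$-sparse&$O(s^{3/2}/\epsilon)$&\\\hline
\cite{HH}&$\ell_1$-norm at most $L_1$&$\tilde O(L_1^8/\epsilon^{16})$&\\
Theorem~\ref{th:l1}&$\ell_1$-norm at most $L_1$&$O(L_1^2/\epsilon^3)$&
\end{tabular}
\caption{Query bounds. The last two rows refer to the restricted diamond distance.}\label{tab}
\end{table}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:pre} fixes notation and states the cited tools. Section~\ref{sec:est} treats operators of small trace norm. Sections~\ref{sec:learn} and~\ref{sec:l1} derive the learning algorithms, Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:concl} lists open problems.

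\section{Related Work}\label{sec:related}

The closest works are \cite{HH} and \cite{GL}. Both learn sparse unitaries from copies of the Choi state, whose Bell measurement samples the Pauli spectrum \cite{MO}. Grewal and Liang obtain Heisenberg scaling when the spectrum lies in a small Pauli subgroup. That class is closed under products, so the bootstrapping method of Haah, Kothari, O'Donnell and Tang \cite{HKOT} applies to it. Our outer loop follows the same method. Grewal and Liang also use linear combinations of unitaries inside a learner, and they note that a sparse estimate can be turned into a channel by quantum polar decomposition \cite{QR}. We use both ideas.

For $s$-sparse Hamiltonians, Abbas et al.\ \cite{Abbas} reach operator norm error $\epsilon$ in evolution time $\tilde O(s^2/\epsilon)$, and Shin, Lee and Oh \cite{SLO} study learning without short evolutions. These works assume a sparse generator and some control over the evolution time, neither of which is available here. Dutt et al.\ \cite{Dutt} learn unitaries of bounded Clifford extent in Frobenius norm. Tang and Wright \cite{TWinv} show that the speedup of amplitude amplification requires inverse queries in general, so that technique does not yield Result~\ref{res:l2}.

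Several other ingredients have earlier sources. Identity \eqref{eq:telescope} is the one behind Marchaud's inequality in approximation theory \cite[Chapter~2]{DL}. Fitting Pauli data under a trace norm constraint comes from compressed sensing tomography and matrix completion \cite{Gross,KLT}, and we solve the fitting problem by the Frank--Wolfe method \cite{Jaggi}. The lower bound uses the Fourier view of a purified oracle from Zhandry \cite{Zhandry}. It combines this with a pinning argument of the kind introduced in \cite{Montanari,RT} and applied to matrix rank in \cite{CO}.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.}
Let $\CP=\{I,X,Y,Z\}^{\otimes n}$, $\tau=2^{-n}\Tr$ and $\ip AB=\tau(A^\dagger B)$. Schatten norms are normalized: $\norm A_p=\tau(|A|^p)^{1/p}$, where $|A|=(A^\dagger A)^{1/2}$. A \emph{contraction} is an operator with $\norm A_{\op}\le1$. We write $x_+=\max\{x,0\}$.

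\subsection{Learnability Formulation}

A learner is an adaptive quantum algorithm with ancillas that applies $U$ a bounded number of times and outputs a classical description of its hypothesis. Circuits consist of arbitrary two-qubit gates. The diamond distance $d_\diamond$ is the largest unnormalized trace norm of the difference of two outputs, over all input states, including entangled ones. For unitaries and any phase $\phi$, it satisfies $d_\diamond(U,V)\le2\norm{e^{\ii\phi}U-V}_{\op}$.

We design our algorithms with controlled-$U$ and remove the control at the end.

\begin{fact}[{\cite[Theorem 1.1]{TWctrl}}]\label{f:control}
Suppose that a circuit makes $Q$ queries to controlled-$U$ and has output $\varrho(U)$. Then a circuit with $Q$ queries to $U$ and $O(Q(n+\log Q))$ additional gates has output $\E_\phi\,\varrho(e^{\ii\phi}U)$, where $\phi$ is uniform in $[0,2\pi)$.
\end{fact}

\subsection{Pauli Decomposition}

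The Pauli coefficients of $A$ are $A(P)=\tau(PA)$, and $\norm A_2^2=\sum_P|A(P)|^2$. Their $\ell_1$- and $\ell_\infty$-norms are denoted by $\pnorm A1$ and $\pnorm A\infty$. Note that $\norm A_{\op}\le\pnorm A1$. A \emph{Pauli sum} is an operator given by the list of its nonzero coefficients, and it is \emph{$s$-sparse} if there are at most $s$ of them. For $S\subseteq\CP$ put $A_S=\sum_{P\in S}A(P)P$, and define
\[
\norm A_{(s)}=\max_{|S|\le s}\norm{A_S}_2,\qquad \sigma_s(A)=\min_{|S|\le s}\norm{A-A_S}_2 .
\]
The first quantity is a norm. The following two estimates are standard in sparse approximation.

\begin{lemma}\label{lm:sparse}
(a) If $\pnorm{U-U_S}1\le\epsilon$, then $\sigma_{|S|+s}(U)\le\epsilon/(2\sqrt s)$.

(b) If $A$ consists of the $s$ largest Pauli terms of $\hat U$, then $\norm{U-A}_2\le\sigma_s(U)+3\norm{U-\hat U}_{(s)}$.
\end{lemma}
\begin{proof}
(a) Let $a$ be the sum of the $s$ largest moduli of coefficients outside $S$. The remaining moduli outside $S$ are at most $a/s$ and sum to at most $\epsilon-a$. Their squares sum to at most $a(\epsilon-a)/s\le\epsilon^2/(4s)$.

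(b) Let $S$ and $T$ index the $s$ largest coefficients of $U$ and $\hat U$, and let $r=\norm{U-\hat U}_{(s)}$. Then
\[
\norm{U_{S\setminus T}}_2\le\norm{\hat U_{S\setminus T}}_2+r\le\norm{\hat U_{T\setminus S}}_2+r\le\norm{U_{T\setminus S}}_2+2r .
\]
Hence $\norm{U-U_T}_2\le\norm{U-U_S}_2+2r$. Finally, $\norm{U_T-A}_2\le r$.
\end{proof}

\subsection{Moment inequalities}

\begin{fact}[{\cite{RX}; in this form, iterate \cite[Proposition 4.3]{HNTW}}]\label{f:smooth}
For independent mean-zero random matrices $X_i$ and $2\le q\le p<\infty$,
\[
\Big(\E\Big\|\sum_iX_i\Big\|_p^q\Big)^{2/q}\le p\sum_i\big(\E\norm{X_i}_p^q\big)^{2/q}.
\]
\end{fact}

\begin{fact}[Vector contraction inequality \cite{Maurer}]\label{f:contract}
Let $\mathcal Z\subset\mathbb C^N$ be bounded, let $f_i:\mathbb C\to\mathbb R$ be $\ell$-Lipschitz, and let $\chi_i,\chi_i'$ be independent uniform signs. Then
\[
\E\sup_{z\in\mathcal Z}\sum_i\chi_if_i(z_i)\le\sqrt2\,\ell\;\E\sup_{z\in\mathcal Z}\sum_i(\chi_i\re z_i+\chi_i'\im z_i).
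\]
\end{fact}

\subsection{Block Encoding and Bell sampling}

A unitary $\mathcal G$ \emph{block-encodes} $G$ if $(\bra0\otimes I)\mathcal G(\ket0\otimes I)=G$. A \emph{call} to $G$ is one forward, possibly controlled, use of $\mathcal G$. Products and signed convex combinations of block-encoded operators are block-encoded with one call to each constituent \cite{GSLW}. Several control qubits can be merged into one by computing their AND.

Let $\ket{\Phi_I}$ be $n$ EPR pairs, and let $\ket{\Phi_P}=(P\otimes I)\ket{\Phi_I}$. Applying $\mathcal G$ to $\ket0\ket{\Phi_I}$ gives a state whose component with ancilla $0$ is $\sum_PG(P)\ket0\ket{\Phi_P}$. One call therefore yields a \emph{Bell sample}, which equals $P$ with probability $|G(P)|^2$ and is a failure symbol $\bot$ otherwise. A given coefficient $G(P)$ can be estimated to inverse polynomial accuracy by polynomially many Hadamard tests.

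For $t\ge0$ and $0<w\le1$, define the ramp $h_{t,w}(x)=\min\{1,(x-t)_+/w\}$. If $X=\sum_id_i\ket{u_i}\bra{v_i}$ is a singular value decomposition, write $h[X]=\sum_ih(d_i)\ket{u_i}\bra{v_i}$.

\begin{fact}[Singular value transformation \cite{GSLW}]\label{f:qsvt}
Let $X$ be a Pauli sum with $m$ terms. In time $\poly(n,m,\pnorm X1,1/w,1/\zeta)$ one can construct circuits that block-encode operators within $\zeta$, in operator norm, of $h_{t,w}[X]$ and of $h_{t,w}(|X|)$.
\end{fact}

This is the transformation of \cite{GSLW} applied to the linear combination of unitaries $X/\pnorm X1$. The polynomials are those given by Jackson's theorem for the odd and even extensions of the ramp.

\section{Finding And Estimating Large Pauli Coefficients}\label{sec:est}

This section studies the following class of operators.

\begin{definition}[Thin operators]
For $0<\rho\le1$, let $\CK_\rho=\{Y:\norm Y_{\op}\le1,\ \norm Y_1\le\rho^2\}$.
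\end{definition}

The set $\CK_\rho$ is compact and convex, and it contains $0$. Each $Y\in\CK_\rho$ has $\norm Y_r^r\le\rho^2$ for all $r\ge1$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\norm Y_2\le\rho,\qquad|\ip XY|\le\norm X_p\,\rho^{2-2/p}\quad\text{for all }X\text{ and }p\ge2 .
\end{equation}

Throughout the section we have calls to an unknown $G\in\CK_\rho$, which need not be sparse. Given $s\ge1$ and $0<\kappa\le1$, we want to estimate $G$ within $O(\kappa\rho)$ in $\norm\cdot_{(s)}$. Put
\[
\theta=\frac{\kappa\rho}{\sqrt s},\qquad\zeta=\frac{\kappa^4\rho^3}{3\sqrt s},\qquad\CH=\{P:|G(P)|\ge4\theta\}.
\]
For constant $\kappa$, observing most of $\CH$ directly can take order $s/\rho^2$ Bell samples. We will use $O(s/\sqrt\rho)$.

\subsection{Finding the indices of large coefficients}

The idea is to look for a thin operator that has large coefficients at the sampled indices, and to adopt all of its large coefficients. Let $\lambda(z)=\min\{1,(|z|/\theta-1)_+\}$. This function is $1/\theta$-Lipschitz, vanishes for $|z|\le\theta$, and equals $1$ for $|z|\ge2\theta$. For $S\subseteq\CP$ and Bell samples $P_1,\dots,P_N$ of $G$, define
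\[
F_S(Y)=\sum_{P\in S}|G(P)|^2\lambda(Y(P)),\qquad
\tilde F_S(Y)=\frac1N\sum_{i:P_i\in S}\lambda(Y(P_i)),\qquad
\Delta_S=\sup_{Y\in\CK_\rho}|F_S(Y)-\tilde F_S(Y)| .
\]

\begin{lemma}\label{lm:uniform}
If $S$ is fixed and $N\ge s\kappa^{-6}\rho^{-1/2}$, then $\E\Delta_S\le23\kappa^2\rho^2$.
\end{lemma}
\begin{proof}
Let $X=\sum_{i:P_i\ne\bot}(\chi_i+\ii\chi_i')P_i$ with independent uniform signs. Since $\Pr[P_i\ne\bot]=\norm G_2^2\le\rho^2$, Fact~\ref{f:smooth} gives $\E\norm X_8^2\le16N\rho^2$. We have $\E\tilde F_S(Y)=F_S(Y)$. Symmetrization, Fact~\ref{f:contract} (conditionally on the samples) and \eqref{eq:holder} give, for either sign,
\[
\E\sup_{Y\in\CK_\rho}\pm\big(F_S(Y)-\tilde F_S(Y)\big)
\le\frac{2\sqrt2}{N\theta}\,\E\sup_{Y\in\CK_\rho}\re\ip XY
\le\frac{2\sqrt2}{N\theta}\cdot4\sqrt N\rho\cdot\rho^{7/4}
\le8\sqrt2\,\kappa^2\rho^2 .
\]
Both suprema on the left are nonnegative, as $Y=0$ shows. Their sum therefore bounds $\Delta_S$.
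\end{proof}

\begin{algo}[Finding large coefficients]\label{alg:find}
Set $L_0=\emptyset$ and $m=\lceil\kappa^{-2}\rceil$. For $t=1,\dots,m$:
\begin{enumerate}
\item Draw $\lceil s\kappa^{-6}\rho^{-1/2}\rceil$ fresh Bell samples, and put $S_t=\CP\setminus L_{t-1}$.
\item Let $Y_t$ maximize $\tilde F_{S_t}$ over $\CK_\rho$.
\item Set $L_t=L_{t-1}\cup\{P:|Y_t(P)|>\theta\}$.
\end{enumerate}
Return $L=L_m$.
\end{algo}

\begin{lemma}\label{lm:find}
Algorithm~\ref{alg:find} makes $O(s\kappa^{-8}\rho^{-1/2})$ calls. Its output satisfies $|L|\le2s\kappa^{-4}$ and $\E\norm{G_{\CH\setminus L}}_2^2\le47\kappa^2\rho^2$.
\end{lemma}
\begin{proof}
There are at most $2\kappa^{-2}$ rounds, and each adds at most $\norm{Y_t}_2^2/\theta^2\le s\kappa^{-2}$ indices. Since $G$ is feasible in Step 2,
\[
\norm{G_{L_t\setminus L_{t-1}}}_2^2\ge F_{S_t}(Y_t)\ge F_{S_t}(G)-2\Delta_{S_t}\ge\norm{G_{\CH\setminus L}}_2^2-2\Delta_{S_t}.
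\]
The left sides sum to at most $\rho^2$. Average over $t$, and apply Lemma~\ref{lm:uniform} to each round conditionally on the earlier ones.
\end{proof}

\subsection{Estimating the coefficients on a list}

Suppose that $\tilde G$ is an estimate of $G_L$ supported on $L$. We call $Y\in\CK_\rho$ a \emph{fit} to $\tilde G$ if $\norm{Y_L-\tilde G}_2^2$ is within $\zeta$ of its minimum over $\CK_\rho$. The noise in $\tilde G$ may be much larger than $G_L$ itself. It correlates weakly with all thin operators, however, so fitting removes most of it.

\begin{lemma}\label{lm:fit}
Given $L\subseteq\CP$, one can use $N$ calls and $\poly(n,|L|,N)$ time to produce $\tilde G$ supported on $L$, with $\pnorm{\tilde G}\infty\le2$, such that any choice of a fit $Y$ to $\tilde G$ satisfies
\[
\E\norm{(Y-G)_L}_2^2\le24p\sqrt{|L|/N}\,\rho^{2-2/p}+\zeta\qquad\text{for all }p\ge4 .
\]
\end{lemma}
\begin{proof}
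We first build an unbiased estimate $\xi$ of $G_L$ from one call. Apply $\mathcal G$ to $\ket0\ket{\Phi_I}$, controlled on a qubit in the state $\ket+$. Test whether the result lies in the span of $\ket0\ket0\ket{\Phi_I}$ and the vectors $\ket1\ket0\ket{\Phi_P}$, $P\in L$. If it does not, put $\xi=0$. If it does, relabel these basis vectors on $|L|$ qubits as the zero string and the strings $e_P$ of weight one. The unnormalized state is then
\[
\tfrac1{\sqrt2}\Big(\ket{0\cdots0}+\sum_{P\in L}G(P)\ket{e_P}\Big).
\]
Measure each qubit in the $X$ or $Y$ basis, chosen uniformly and independently. Write the outcome on qubit $P$ as $(\ket0+\omega_P\ket1)/\sqrt2$ with $\omega_P\in\{\pm1,\pm\ii\}$, and put $\xi=2\sum_{P\in L}\omega_PP$.

The probability of passing the test and seeing $\omega$ is $4^{-|L|}D(\omega)$, where $D=\frac12|1+z|^2$ and $z=\sum_{P\in L}\bar\omega_PG(P)$. Let $\E_u$ denote the average over uniform $\omega$. Then $\E_u\omega_Pz=G(P)$ and $\E_u\omega_P=\E_u\omega_P\bar z=\E_u\omega_P|z|^2=0$, so $\E\xi=G_L$. Moreover $\E_u|z|^2\le1$ and $\E_u|z|^4\le2$, so $\E_uD^2\le\E_u(1+|z|^2)^2\le5$. By Cauchy--Schwarz and Fact~\ref{f:smooth} with $q=4$,
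\[
\E\norm\xi_p^2\le\sqrt5\,\big(\E_u\norm\xi_p^4\big)^{1/2}\le9p|L|,\qquad\text{and hence}\qquad\E\norm{\xi-G_L}_p^2\le36p|L| .
\]
Let $\tilde G=G_L+Z$ be the mean of $N$ independent copies of $\xi$. Fact~\ref{f:smooth} with $q=2$ gives $\E\norm Z_p\le6p\sqrt{|L|/N}$.

Since $G\in\CK_\rho$, a fit satisfies $\norm{(Y-G)_L-Z}_2^2\le\norm Z_2^2+\zeta$. Expand the square, and recall that $Z$ is supported on $L$. By \eqref{eq:holder},
\[
\norm{(Y-G)_L}_2^2\le2\re\ip Z{Y-G}+\zeta\le4\norm Z_p\,\rho^{2-2/p}+\zeta .\qedhere
\]
\end{proof}

\subsection{Finding the indices in polynomial time}

Step 2 of Algorithm~\ref{alg:find} is a nonconvex problem. Fitting is convex, and a quantum computer can do it efficiently even though the matrices are exponentially large.

\begin{lemma}\label{lm:solver}
Given $L$ and $\tilde G$ as above, a quantum algorithm that makes no calls to $G$ outputs, in time $\poly(n,|L|,1/\rho,1/\zeta)$, a Pauli sum $Y'$ with $\pnorm{Y'}\infty\le1$. With probability at least $1-\zeta$, some fit $Y$ satisfies $\pnorm{Y-Y'}\infty\le\zeta$.
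\end{lemma}
\begin{proof}
Put $w=\zeta/32$. The algorithm makes polynomially many estimates of inverse polynomial accuracy. We repeat them often enough that all are correct with probability at least $1-\zeta$.

\emph{Linear optimization.} Given a Pauli sum $X$, we find $D\in\CK_\rho$ with
\begin{equation}\label{eq:lmo}
\re\ip XY\le\re\ip XD+4w\qquad\text{for all }Y\in\CK_\rho .
\end{equation}
Let $a=1+\pnorm X1$ and $\gamma=\min\{\rho^2/2,w/a\}$. The function $\mu(t)=\tau(h_{t,w}(|X|))$ is $1/w$-Lipschitz and vanishes for $t\ge a-1$. Using Fact~\ref{f:qsvt}, estimate it within $\gamma$ at $t=0,w\gamma,2w\gamma,\dots$, and stop at the first $t$ whose estimate is at most $\rho^2-\gamma$. Then $t\le a$ and $\mu(t)\le\rho^2$, and either $t=0$ or $\mu(t)\ge\rho^2-3\gamma$. Thus $D=h_{t,w}[X]$ lies in $\CK_\rho$, and $t\rho^2\le t\mu(t)+3w$.

Splitting the singular values of $X$ at $t$ shows that $\re\ip XY\le t\rho^2+\tau((|X|-t)_+)$ on $\CK_\rho$. The scalar inequality $xh_{t,w}(x)\ge th_{t,w}(x)+(x-t)_+-w$ shows that $\ip XD\ge t\mu(t)+\tau((|X|-t)_+)-w$. Together these prove \eqref{eq:lmo}.

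\emph{Iteration.} Let $f(Y)=\norm{Y_L-\tilde G}_2^2$, with minimizer $Y^*\in\CK_\rho$, and start from $Y_0=0$. At step $i$, estimate $E_i=\tilde G-(Y_i)_L$ by a Pauli sum $X$ on $L$ with $\norm{X-E_i}_2\le w$. Take $D$ from \eqref{eq:lmo} and set $Y_{i+1}=(1-w)Y_i+wD$. Every iterate is a convex combination of $0$ and ramp transforms of explicit Pauli sums. By Fact~\ref{f:qsvt}, it can be block-encoded to any inverse polynomial accuracy in polynomial time, so these estimates are available.

The set $\CK_\rho$ has diameter at most $2$ in $\norm\cdot_2$, so $\re\ip{E_i}{D-Y^*}\ge-6w$. Expanding the square and then using convexity, we get
\[
f(Y_{i+1})\le f(Y_i)-2w\re\ip{E_i}{Y^*-Y_i}+16w^2\le f(Y_i)-w\big(f(Y_i)-f(Y^*)\big)+16w^2 .
\]
Hence $f(Y_i)-f(Y^*)\le4|L|e^{-wi}+\zeta/2$, and polynomially many steps give a fit $Y$.

\emph{Read-out.} At most $\zeta^{-2}$ coefficients of $Y$ exceed $\zeta$ in modulus. Polynomially many Bell samples of a block encoding within $\zeta/2$ of $Y$ contain all their indices. Estimate each sampled coefficient within $\zeta$ by a number in the unit disc, and set the others to zero.
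\end{proof}

Until the last paragraph of the proof of Theorem~\ref{th:thin}, we analyze an idealized run in which a failed answer of this routine is replaced by a correct one. The next lemma replaces Algorithm~\ref{alg:find} by a fit on the sampled indices.

\begin{lemma}\label{lm:findfast}
With $O(s\kappa^{-14}\rho^{-1}\log^2(e/\rho))$ calls and $\poly(n,s,1/\kappa,1/\rho)$ time, one can find $L$ with $|L|\le9s\kappa^{-2}$ and $\E\norm{G_{\CH\setminus L}}_2^2=O(\kappa^2\rho^2)$.
\end{lemma}
\begin{proof}
Draw $N=\lceil s\kappa^{-6}\rho^{-1}\rceil$ Bell samples. Let $n_P$ count the occurrences of $P$, and let $T=\{P:n_P>0\}$, so that $\E|T|\le N\rho^2$. Put $p=4+\ln(1/\rho)$, so that $\rho^{-2/p}\le e^2$. Apply Lemma~\ref{lm:fit} to $T$ with $\lceil p^2\kappa^{-8}N\rceil$ calls, and obtain $Y$ and $Y'$ from Lemma~\ref{lm:solver}. The error $R=Y-G$ satisfies
\begin{equation}\label{eq:RT}
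\E\norm{R_T}_2^2\le24e^2\kappa^4\rho^3+\zeta=O(\kappa^4\rho^3).
\end{equation}
Return $L=\{P:|Y'(P)|>2\theta/3\}$. As $\zeta\le\theta/3$, this set contains every $P$ with $|Y(P)|>\theta$, and $|L|\le9\rho^2/\theta^2=9s\kappa^{-2}$.

Let $M=\{P\in\CH\cap T:|Y(P)|<2\theta\}$. Then
\begin{equation}\label{eq:miss}
\norm{G_{\CH\setminus L}}_2^2\le F_\CH(G)-F_\CH(Y)\le2\Delta_\CH+\frac1N\sum_{P\in M}n_P .
\end{equation}
Put $b_P=1+N|G(P)|^2$. For $P\in M$ we have $|R(P)|\ge|G(P)|/2\ge2\theta$. Since $N\theta^2\ge\rho$, it follows that
\[
\frac{b_P}N\le\Big(\frac1{4N\theta^2}+4\Big)|R(P)|^2\le\frac5\rho\,|R(P)|^2 .
\]
Also $n_P\le\kappa^{-2}b_P+\kappa^2n_P^2/b_P$ for every $P$, and $\E n_P^2\le N|G(P)|^2b_P$ because $n_P$ is binomial. Sum the first term over $M$ and the second over all of $\CP$. By \eqref{eq:RT},
\[
\E\,\frac1N\sum_{P\in M}n_P\le\frac5{\kappa^2\rho}\,\E\norm{R_T}_2^2+\kappa^2\norm G_2^2=O(\kappa^2\rho^2).
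\]
Lemma~\ref{lm:uniform} bounds the other term of \eqref{eq:miss}.
\end{proof}

Combining the two stages gives the main result of this section.

\begin{theorem}\label{th:thin}
Given $s\ge1$, $\kappa,\rho\in(0,1]$ and calls to $G\in\CK_\rho$, one can output a Pauli sum $\hat G$ with $\E\norm{G-\hat G}_{(s)}\le\kappa\rho$ using either
\begin{enumerate}
\item[(i)] $O(s\kappa^{-8}\rho^{-1/2})$ calls, or
\item[(ii)] $O(s\kappa^{-14}\rho^{-1}\log^2(e/\rho))$ calls and $\poly(n,s,1/\kappa,1/\rho)$ time.
\end{enumerate}
If $\rho\le\kappa/\sqrt s$, no calls are needed.
\end{theorem}
\begin{proof}
Since $|G(P)|\le\norm G_1\le\rho^2$, the choice $\hat G=0$ proves the last claim.

In general, find $L$ by Lemma~\ref{lm:find} for (i) and by Lemma~\ref{lm:findfast} for (ii). In both cases $|L|\le9s\kappa^{-4}$. Apply Lemma~\ref{lm:fit} to $L$ with $p=8$ and $\lceil9s\kappa^{-8}\rho^{-1/2}\rceil$ calls, and then apply Lemma~\ref{lm:solver}. The resulting fit has $\E\norm{(Y-G)_L}_2^2\le193\kappa^2\rho^2$. Output $\hat G=Y'_L$. Coefficients of $G$ outside $\CH$ are smaller than $4\theta$, so
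\[
\norm{G-\hat G}_{(s)}\le\sqrt s\,\zeta+\norm{(Y-G)_L}_2+\norm{G_{\CH\setminus L}}_2+4\sqrt s\,\theta .
\]
Each term has expectation $O(\kappa\rho)$.

The real run differs from the idealized one with probability at most $2\zeta$, and its error never exceeds $2\sqrt s$. This adds $O(\kappa\rho)$ to the expectation. Dividing $\kappa$ by an absolute constant completes the proof.
\end{proof}

\section{Learning Unitary Operations}\label{sec:learn}

We now apply Theorem~\ref{th:thin} to unitaries. Given an estimate of $U$, we write its error as a combination of thin operators, each accessible by forward queries, and estimate them separately.

\subsection{Refining an estimate with forward queries}

\begin{lemma}\label{lm:decomp}
Let $K=2^J$ with $J\ge0$ an integer. Let $B$ be a contraction with $\norm{U-B}_2\le1/K$, and put $W=B^\dagger U$. Define
\begin{align*}
G_\circ&=\tfrac13(2B-BB^\dagger B),&G_*&=\tfrac14(I-BB^\dagger)(U-B),\\
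G_0&=\tfrac12B(W^K-I),&G_j&=\tfrac14B(W^{K/2^j}-I)^2\quad(1\le j\le J).
\end{align*}
Then $G_\circ\in\CK_1$, $G_*\in\CK_{2^{-J}}$, $G_j\in\CK_{2^{-j}}$ for $0\le j\le J$, and
\begin{equation}\label{eq:decomp}
U=3G_\circ+4G_*+\frac2KG_0-\sum_{j=1}^J\frac{2^{j+1}}KG_j .
\end{equation}
\end{lemma}
\begin{proof}
Multiplying out gives $U=3G_\circ+4G_*+B(W-I)$. Summing
\[
\frac{W^k-I}k-\frac{W^{2k}-I}{2k}=-\frac{(W^k-I)^2}{2k}
\]
over $k=1,2,4,\dots,K/2$ proves \eqref{eq:telescope}, and \eqref{eq:decomp} follows.

All the operators defined are contractions, which settles $G_\circ$ and $G_0$. Next, $\norm{W-I}_2=\norm{B^\dagger-U^\dagger}_2\le1/K$. Since $W$ is a contraction, $\norm{W^k-I}_2\le k/K$. For $j\ge1$, H\"older's inequality gives $\norm{G_j}_1\le\frac14\norm{W^{K/2^j}-I}_2^2\le4^{-j}$. Likewise $\norm{I-BB^\dagger}_2=\norm{UU^\dagger-BB^\dagger}_2\le2/K$, so $\norm{G_*}_1\le K^{-2}$.
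\end{proof}

\begin{lemma}\label{lm:refine}
Suppose that a known circuit block-encodes $B$ as in Lemma~\ref{lm:decomp}, and let $0<\delta\le1/2$. With $O(sK\log(1/\delta))$ queries to controlled-$U$, one can find a Pauli sum $\hat U$ such that $\norm{U-\hat U}_{(s)}\le1/(30K)$ with probability at least $1-\delta$. With a factor $\log^{O(1)}(2s)$ more queries, the time is polynomial in $n,s,K,\log(1/\delta)$ and the size of the circuit.
\end{lemma}
\begin{proof}
The inverse of the known circuit block-encodes $B^\dagger$. Each operator in \eqref{eq:decomp} is built from $I,B,B^\dagger,U$ by products and signed convex combinations. A call to $G_j$ costs at most $2K2^{-j}$ queries, a call to $G_*$ costs one, and a call to $G_\circ$ costs none.

Let $c=10^{-4}$ and $\kappa_j=c/(j+1)^2$. Apply Theorem~\ref{th:thin} with $(\rho,\kappa)$ equal to $(2^{-j},\kappa_j)$ for $G_j$, to $(2^{-J},\kappa_J)$ for $G_*$, and to $(1,c/K)$ for $G_\circ$. Substitute the estimates into \eqref{eq:decomp}. The expected error in $\norm\cdot_{(s)}$ is at most
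\[
\frac1K\Big(3c+4\kappa_J+2\sum_{j\ge0}\kappa_j\Big)\le\frac{11c}K .
\]
With part (i) of Theorem~\ref{th:thin}, the number of queries is
\[
O\Big(\sum_{j\ge0}K2^{-j}\cdot s(j+1)^{16}2^{j/2}\Big)=O(sK).
\]
With part (ii), level $j$ costs $O(sK(j+1)^{30})$ queries. It costs nothing once $2^{-j}\le\kappa_j/\sqrt s$, so only levels $j=O(\log2s)$ contribute. The total is then $O(sK\log^{31}(2s))$.

By Markov's inequality, the error is at most $r=110c/K$ with probability at least $0.9$. Repeat the procedure $O(\log(1/\delta))$ times. With probability at least $1-\delta$, more than half of the estimates are within $r$ of $U$. In that case some estimate is within $2r$ of more than half of the estimates, and any such estimate is within $3r\le1/(30K)$ of $U$. Output one of these.
\end{proof}

Iterating this step gives the learner. From now on let $h=h_{0,1/2}$, so that $h(x)=\min\{1,2x\}$ for $x\ge0$.

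\begin{algo}[Unitary learning]\label{alg:main}
Given $s,\eta,\delta$, let $K_{\max}\ge1$ be the least power of two with $1/(10K_{\max})\le\eta$. Set $B=0$. For $K=1,2,4,\dots,K_{\max}$:
\begin{enumerate}
\item Obtain $\hat U$ from Lemma~\ref{lm:refine}, with failure probability $\delta K/(2K_{\max})$.
\item Let $A$ consist of the $s$ largest Pauli terms of $\hat U$.
\item Using Fact~\ref{f:qsvt}, replace $B$ by a block-encoded operator with $\norm{B-h[A]}_{\op}\le1/(10K)$.
\end{enumerate}
Return the last $A$.
\end{algo}

\begin{theorem}\label{th:l2}
Let $0<\eta\le1$ and $0<\delta\le1/2$, and let $U$ be a unitary with $\sigma_s(U)\le\eta$. With $O((s/\eta)\log(1/\delta))$ forward queries to $U$, one can find an $s$-sparse $A$ such that, with probability at least $1-\delta$,
\[
\min_\phi\norm{e^{\ii\phi}U-A}_2\le2\eta .
\]
With a factor $\log^{O(1)}(2s)$ more queries, the running time is $\poly(n,s,1/\eta,\log(1/\delta))$.
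\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with controlled queries. The failure probabilities sum to at most $\delta$, so assume that no round fails. We claim that round $K$ starts with a contraction $B$ satisfying $\norm{U-B}_2\le1/K$. This is true for $K=1$. If it is true for $K$, then Lemmas~\ref{lm:refine} and~\ref{lm:sparse}(b) give
\[
\norm{U-A}_2\le\eta+\frac1{10K}.
\]
For $K=K_{\max}$ this is at most $2\eta$, as required. For smaller $K$ it is at most $1/(5K)$. We have $|h(x)-x|\le|1-x|$ for $x\ge0$, and $\re\ip UA\le\tau(|A|)$. Hence
\[
\norm{h[A]-A}_2\le\big\|\,|A|-I\big\|_2\le\norm{A-U}_2 .
\]
The new $B$ is a block of a unitary, so it is a contraction, and $\norm{U-B}_2\le\frac2{5K}+\frac1{10K}=\frac1{2K}$. This proves the claim.

The number of queries is
\[
O\Big(\sum_KsK\log\frac{2K_{\max}}{\delta K}\Big)=O\big(sK_{\max}\log(1/\delta)\big),
\]
and $K_{\max}\le1/\eta$. Each circuit for $B$ is built afresh from an $s$-term Pauli sum with polynomially bounded coefficients, so the second version runs in polynomial time. The hypothesis and the conclusion do not depend on the global phase of $U$. Fact~\ref{f:control}, applied to the whole algorithm, therefore removes the controls.
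\end{proof}

\subsection{Learning Nearly Sparse Unitaries}

\begin{theorem}\label{th:main}
Let $U$ be nearly $(s,\epsilon)$-sparse, with $0<\epsilon\le1/6$, and let $0<\delta\le1/2$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] With $O\big(\frac{s^{3/2}}\epsilon\log\frac1\delta\big)$ forward queries, one can find a $2s$-sparse $A$ with $\min_\phi\pnorm{e^{\ii\phi}U-A}1\le3\epsilon$. Its polar factor $V$ is a unitary with $d_\diamond(U,V)\le12\epsilon$.
\item[(ii)] With a factor $\log^{O(1)}(2s)$ more queries, and in time $\poly(n,s,1/\epsilon,\log(1/\delta))$, one can find such an $A$ and a circuit of size $\poly(n,s,1/\epsilon)$ whose channel is within $13\epsilon$ of $U$ in diamond distance.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $|S|\le s$ and $\pnorm{U-U_S}1\le\epsilon$. By Lemma~\ref{lm:sparse}(a), $\sigma_{2s}(U)\le\epsilon/(2\sqrt s)$. Apply Theorem~\ref{th:l2} with sparsity $2s$ and $\eta=\epsilon/(2\sqrt s)$. Within the stated resources, it gives a $2s$-sparse $A$ with $\norm{U'-A}_2\le\epsilon/\sqrt s$ for some $U'=e^{\ii\phi}U$.

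The union of $S$ and the support of $A$ has at most $3s$ elements. Using Cauchy--Schwarz on this set and the tail bound outside it, we obtain
\[
\norm{U'-A}_{\op}\le\pnorm{U'-A}1\le\sqrt{3s}\cdot\frac\epsilon{\sqrt s}+\epsilon\le3\epsilon .
\]
The singular values of $A$ therefore lie in $[1-3\epsilon,1+3\epsilon]$, and in particular are at least $1/2$. So $V=h[A]$ is the unitary polar factor of $A$, and $\norm{V-A}_{\op}\le3\epsilon$. This gives $d_\diamond(U,V)\le2\norm{U'-V}_{\op}\le12\epsilon$.

For (ii), use Fact~\ref{f:qsvt} to construct a circuit $\mathcal B$ that block-encodes some $B$ with $\norm{B-V}_{\op}\le\epsilon^2/8$. For every unit vector $\ket\psi$, possibly entangled with a reference,
\[
\big\|\mathcal B\ket0\ket\psi-\ket0V\ket\psi\big\|^2=2-2\re\bra\psi V^\dagger B\ket\psi\le\epsilon^2/4 .
\]
Running $\mathcal B$ and discarding its ancilla is thus within $\epsilon$ of $V$ in diamond distance.
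\end{proof}

\begin{corollary}[Exactly sparse unitaries]\label{cor:exact}
An $s$-sparse unitary can be learned to diamond distance $\epsilon\le1$ with $O(s^{3/2}/\epsilon)$ forward queries.
\end{corollary}
\begin{proof}
It is nearly $(s,\epsilon/12)$-sparse.
\end{proof}

\section{Learning Unitaries with bounded \texorpdfstring{$\ell_1$}{l1}-norm}\label{sec:l1}

Honjani and Heidari show that a bound on $\pnorm U1$ does not permit efficient learning in diamond distance. They introduce the restricted distance $d_{\diamond,\{I/2^n\}}$, which allows only inputs whose marginal on the $n$ system qubits is maximally mixed. As in their result, the hypothesis below is a map $\varrho\mapsto A\varrho A^\dagger$ with $A$ sparse.

\begin{theorem}\label{th:l1}
For $0<\epsilon\le1$, unitaries with $\pnorm U1\le L_1$ are learnable to error $3\epsilon$ in $d_{\diamond,\{I/2^n\}}$ with $O(L_1^2/\epsilon^3)$ forward queries. They are learnable in polynomial time with $\tilde O(L_1^2/\epsilon^3)$ queries.
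\end{theorem}
\begin{proof}
Let $s=\lceil L_1^2/\epsilon^2\rceil$. Lemma~\ref{lm:sparse}(a) with $S=\emptyset$ gives $\sigma_s(U)\le\epsilon/2$. Theorem~\ref{th:l2} then returns $A$ with $\norm{e^{\ii\phi}U-A}_2\le\epsilon$. If $\ket\psi$ purifies an admissible input, then $\norm{(e^{\ii\phi}U-A)\ket\psi}=\norm{e^{\ii\phi}U-A}_2$. The two outputs therefore differ by at most $2\epsilon+\epsilon^2$ in trace norm.
\end{proof}

\section{Lower bounds}\label{sec:lb}

The bound $\Omega(s/\epsilon)$ of \cite{GL,HH} comes from unitaries supported on a small subgroup. We gain a factor $\sqrt s$ by hiding the support in a large space.

\subsection{A hard family}

Fix $0<\beta\le1$ and put $\vartheta=\beta/s$. For a matrix $a\in\F_2^{n\times s}$ with columns $a_1,\dots,a_s$, let
\[
U_a=\exp\Big(\ii\vartheta\sum_{j=1}^sZ^{a_j}\Big),\qquad\text{where } Z^{a_j}\ket x=(-1)^{a_j\cdot x}\ket x .
\]
The norm $\pnorm\cdot1$ is submultiplicative, so the Taylor terms of order at least two have total mass at most $e^\beta-1-\beta\le\beta^2$. Hence $U_a$ is nearly $(s+1,\beta^2)$-sparse. Say that $b\in\F_2^{n\times s}$ \emph{covers} $a$ if at most $s/4$ columns of $a$ lie outside the column space of $b$.

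\begin{lemma}\label{lm:cover}
If $d_\diamond(U_a,U_b)\le\beta/5$, then $b$ covers $a$.
\end{lemma}
\begin{proof}
Suppose that $b$ does not cover $a$. Choose $x$ uniformly among the vectors orthogonal to all columns of $b$. Each $a_j$ outside the column space of $b$ has $a_j\cdot x=1$ with probability $1/2$. So for some such $x$, the number $m$ of indices with $a_j\cdot x=1$ exceeds $s/8$. On $(\ket0+\ket x)/\sqrt2$, the unitary $U_b$ acts as a global phase, whereas $U_a$ creates a relative phase of size $2\vartheta m$. Since $\beta/8<\vartheta m\le1$, the outputs differ in trace norm by $2\sin(\vartheta m)\ge2\sin(\beta/8)>\beta/5$.
\end{proof}

\subsection{A progress measure}

Place $a$ in uniform superposition in an extra register. Let $\ket y$, $y\in\F_2^{n\times s}$, be the Fourier basis of this register, so that it starts in $\ket{y=0}$. Multiplication by $(-1)^{a_j\cdot x}$ adds $x$ to column $j$ of $y$. A query on $\ket x$ therefore applies $\exp(\ii\vartheta H_x)$ to the register, where
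\[
H_x\ket y=\sum_{j=1}^s\ket{y+xe_j^{\mathsf T}}
\]
and $e_1,\dots,e_s$ is the standard basis of $\F_2^s$.

We measure progress by the rank of $y$ after a random deletion of columns. Let $M=\lceil s/2\rceil$. Choose $k$ uniformly in $\{0,\dots,M-1\}$ and $j_1,j_2,\dots$ uniformly in $\{1,\dots,s\}$, all independently. Let $\Psi(y)$ be the expected rank of $y$ after columns $j_1,\dots,j_k$ are deleted. Then
\begin{equation}\label{eq:psi}
\Psi(0)=0,\qquad\Psi(y)\ge(\rank y-s/4)_+,
\end{equation}
because $\E k\le s/4$. We regard $\Psi$ as an operator diagonal in the Fourier basis.

\begin{lemma}\label{lm:progress}
For every $x$, $\norm{[\Psi,H_x]}_{\op}\le\sqrt{2s}$.
\end{lemma}
\begin{proof}
For $x=0$ the commutator vanishes, so let $x_\ell=1$ for some $\ell$. Both operators preserve the span of each orbit $\{y+xc^{\mathsf T}:c\in\F_2^s\}$, and it suffices to treat one orbit. Choose its representative $y$ with row $\ell$ equal to zero, and let $C_0\subseteq\F_2^s$ be the row space of $y$. Label the orbit by $c$. Then $H_x$ becomes $H=\sum_jX_j$, where $X_j\ket c=\ket{c+e_j}$.

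The row space of $y+xc^{\mathsf T}$ is $C_0+\spn\{c\}$. Put $C_k=C_0+\spn\{e_{j_1},\dots,e_{j_k}\}$. After the deletion, the rank is
\[
\dim C_k+\mathbf 1[c\notin C_k]-|\{j_1,\dots,j_k\}| .
\]
Thus, on the orbit, $\Psi$ equals a constant minus $\E\,\Pi_{C_k}$, where $\Pi_C$ projects onto $\spn\{\ket c:c\in C\}$.

For a subspace $C$, let $\pi(C)$ count the pairs $(i,j)$ with $e_i\notin C$ and $e_i+e_j\in C$. Only these pairs contribute to the sum $\sum_{i,j}\Pi_CX_j(I-\Pi_C)X_i\Pi_C$. Therefore
\[
\norm{[\Pi_C,H]}_{\op}^2=\norm{(I-\Pi_C)H\Pi_C}_{\op}^2\le\pi(C).
\]
It remains to show that $\pi(C_k)$ is small on average. For each fixed $t\ge0$, let $u_t$ count the indices $i$ with $e_i\notin C_t$. Such an $e_i$ enters $C_{t+1}$ exactly when $e_i+e_{j_{t+1}}\in C_t$. Hence $\E[u_t-u_{t+1}]=\E\pi(C_t)/s$. Since $0\le u_t\le s$, summing gives $\sum_{t<M}\E\pi(C_t)\le s^2$. For the random index $k$ we get $\E\pi(C_k)\le s^2/M\le2s$. So on the orbit $\norm{[\Psi,H]}_{\op}\le\E\sqrt{\pi(C_k)}\le\sqrt{2s}$.
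\end{proof}

\subsection{Lower bound for nearly sparse unitaries}

\begin{theorem}\label{th:lower}
Let $s\ge1$, $n\ge40s$ and $0<\beta\le1$. Suppose that an algorithm learns every nearly $(s+1,\beta^2)$-sparse $n$-qubit unitary to diamond distance $\beta/10$ with probability at least $2/3$. Then it makes at least $s^{3/2}/(12\beta)$ queries, even if it may use $U^\dagger$ and controlled queries.
\end{theorem}
\begin{proof}
Run the algorithm on $U_a$ for uniform $a$. Replace its hypothesis by a matrix $b$ such that $U_b$ is within $\beta/10$ of the hypothesis, or by $b=0$ if there is none. By Lemma~\ref{lm:cover}, $b$ covers $a$ with probability at least $2/3$. Defer all measurements, keep $a$ in superposition as above, and let $\ket\psi$ be the final state after $Q$ queries.

Operations other than queries commute with $\Psi$. Each query $\mathcal O$, including an inverse or controlled one, is a direct sum of identities and operators $\exp(\pm\ii\vartheta H_x)$. By Lemma~\ref{lm:progress}, it changes the expectation of $\Psi$ by at most $\norm{[\Psi,\mathcal O]}_{\op}\le\vartheta\sqrt{2s}$. Hence
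\begin{equation}\label{eq:upper}
\bra\psi\Psi\ket\psi\le Q\vartheta\sqrt{2s}.
\end{equation}

We next show that success forces large rank. Let $\Gamma_b$ project onto the matrices $a$ covered by $b$. There are at most $2^s\cdot2^{s^2}\cdot2^{ns/4}$ of them, as one sees by choosing the set of exceptional columns, the other columns, and then the exceptional ones. Let $\Lambda$ project onto the Fourier vectors with $\rank y\le s/2$. Factoring $y$ shows that there are at most $2^{(n+s)s/2}$ of those. All squared overlaps between the two bases equal $2^{-ns}$, so
\[
\norm{\Gamma_b\Lambda}_{\op}^2\le\Tr(\Gamma_b\Lambda)\le2^{\,s+3s^2/2-ns/4}\le2^{-7}.
\]
The success projector $\Gamma=\sum_b\ket b\bra b\otimes\Gamma_b$ thus satisfies $\norm{\Gamma\Lambda}_{\op}\le2^{-7/2}$. Consequently
\[
\norm{(I-\Lambda)\ket\psi}\ge\norm{\Gamma\ket\psi}-\norm{\Gamma\Lambda\ket\psi}\ge\sqrt{2/3}-2^{-7/2}>1/\sqrt2 .
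\]
By \eqref{eq:psi}, $\bra\psi\Psi\ket\psi\ge s/8$. Comparing with \eqref{eq:upper} gives $Q\ge s^{3/2}/(8\sqrt2\,\beta)$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix a constant $C\ge12$. For $s\ge2$, $n\ge40s$ and $0<\epsilon\le1/(100C^2)$, the query complexity of learning nearly $(s,\epsilon)$-sparse unitaries to diamond distance $C\epsilon$, with probability $2/3$, is $\Theta(s^{3/2}/\epsilon)$. This holds with or without inverse and controlled queries.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:main}(i). For the lower bound, apply Theorem~\ref{th:lower} with $s-1$ in place of $s$ and with $\beta=10C\epsilon$, for which $\beta^2\le\epsilon$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Learning nearly $(s,\epsilon)$-sparse unitaries in diamond distance takes $\Theta(s^{3/2}/\epsilon)$ queries in the worst case over $n$. Forward queries attain this bound, and polynomial running time costs at most a factor polylogarithmic in $s$.

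Three questions remain. We do not know whether a polynomial-time learner can avoid that factor. Our lower bound needs $n=\Omega(s)$, and the complexity for $\log s\ll n\ll s$ is not determined here. Finally, the hard instances are not exactly sparse, so for exactly $s$-sparse unitaries the answer lies between $s/\epsilon$ and $s^{3/2}/\epsilon$.

\end{document}
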